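# Relay Q-CSMA Can Be Unstable for Every Common Weight Function, and How to Repair It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relay Q-CSMA schedules a source and $N$ relays over ON-OFF channels by running one CSMA chain for each channel state vector. Its throughput optimality was derived by assuming that a suitable weight function keeps these chains in equilibrium. We ask which weight functions actually work, for iid channels and bounded iid arrivals. Suppose that the source is sometimes OFF, and that either some relay is always ON or some $N-1$ relays include an ON relay at least half of the time. We show that there is a single arrival rate vector, strictly inside the achievable rate region, at which the total queue length diverges for every nondecreasing unbounded weight function shared by the nodes. We then prove that the algorithm becomes throughput optimal, for all $N$ and all channel probabilities, if the source forwards only when its differential backlog is positive and uses a sufficiently smaller weight for forwarding. For weights such as $\log x$ and $\log\log x$, any constant discount factor in $(0,1)$ suffices. Neither result assumes time-scale separation.

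## I. Introduction

### A. Motivation

A node with a poor channel can increase its throughput by handing packets to its neighbors. Each relayed packet uses the medium twice, however, so a scheduler must limit relaying when the medium is heavily loaded.

Salehi Heydar Abad, Ercetin and Ekici [1] proposed Relay Q-CSMA (RQ-CSMA) to make this decision by random access. A node holds the medium for a time that grows exponentially with its weight. For transmissions to the destination, the weight is a function of a queue length. For forwarding, the source applies the same function to its differential backlog.

The analysis in [1] leaves this function unspecified. It assumes that the function can be chosen so that the CSMA chains are always in steady state, and then applies a stability criterion from [2]. The simulations use $f(x)=\log(0.1x)$ at all nodes.

It is natural to ask which $f$ should be used. The literature suggests that every sufficiently slow function is safe. Since only one node transmits at a time, one might even expect every function to be safe. We show that on a large class of relay networks none is.

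### B. Related Work

Maximum Weight Scheduling with differential backlogs is throughput optimal in multi-hop networks [3]. The rate region of a single-hop ON-OFF system was found in [4]. The criterion of [2] allows nonlinear and approximately maximized weights, and concerns single-hop traffic.

The CSMA algorithms of [5], [6] were first analyzed under time-scale separation. So were the multi-hop CSMA schemes of [7] and the cognitive radio scheme of [8], from which [1] takes the idea of one chain per channel state.

For static single-hop networks, the assumption was removed in [9], [10], using weights that grow more slowly than $\log x$ together with information about the largest queue. The closest multi-hop result is that of Ghaderi, Ji and Srikant [11]. They use a difference of functions of queue lengths, rather than a function of the difference. Their CSMA theorem requires static channels, sublogarithmic functions and knowledge of the largest queue. Yun, Shin and Yi [12] prove throughput optimality over time-varying channels for single-hop traffic, using backoff rates that are large relative to the speed of the channel.

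On the negative side, Ghaderi, Borst and Whiting [13] show that aggressive weights destabilize certain conflict graphs. Slow weights remain throughput optimal on those graphs. On a complete conflict graph with static channels and single-hop traffic, every weight function tending to infinity is throughput optimal, as noted in [14].

### C. Main results and organization

Theorem 1 gives one feasible arrival rate vector that defeats all common weight functions, whether slow, fast or irregular. It holds under the channel condition stated in the abstract. This condition covers Example 1 of [1] and the three-relay network simulated there. Proposition 1 treats one relay that is ON more than half of the time, for a class of weights that includes $\log(0.1x)$. It covers the other network simulated in [1]. Thus the conclusion of [1, Theorem 3] fails in these cases. We do not treat unrelated functions at different nodes, which [1] also permits.

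Theorem 2 restores throughput optimality by changing only the forwarding rule of the source. In contrast to [11], [12], it handles relaying and time-varying channels together, with one CSMA update per slot and no knowledge of the largest queue. The weight used for transmissions to the destination may grow arbitrarily fast, provided that the forwarding weight is slow enough.

Section II presents the model and Section III the algorithm. Section IV proves instability, and Section V proves throughput optimality of the modified algorithm. One drift estimate is deferred to the Appendix.

## II. System Model

### A. Network Model

The nodes are $\mathcal N=\{0,1,\dots,N\}$, where node $0$ is the source and the others are relays. In slot $t$, the channel from node $i$ to the destination is ON, written $s_i(t)=1$, with probability $\rho_i\in(0,1]$. The source can always reach every relay.

At the end of the slot, node $i$ receives $A_i(t)\le A_{\max}$ new packets, with mean $\lambda_i$. All channel and arrival variables are independent, and their distributions do not depend on $t$.

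Node $i$ stores its own packets in a queue of length $Q_i$. Relay $i$ stores source packets in a second queue of length $Q_{0i}$. Define
$$Z_0=Q_0,\qquad Z_i=Q_i+Q_{0i},\qquad M_i=\max(Q_i,Q_{0i})\quad(i\ge1),$$
$$Q_r=\max\big(Q_0-\min_i Q_{0i},\,0\big).$$
Each of these changes by at most $B=A_{\max}+2$ per slot.

For $\mathcal H\subseteq\mathcal N$, let $Z_{\mathcal H}$ and $\lambda_{\mathcal H}$ denote sums over $\mathcal H$, and let $r_{\mathcal H}=1-\prod_{i\in\mathcal H}(1-\rho_i)$. The total queue length is $Z=Z_{\mathcal N}$. The network is *stable* if, from every initial state,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf E Z(t)<\infty .$$

### B. The Relaying Scheme

At most one node is scheduled in a slot, and it sends at most one packet. A relay can be scheduled only when it is ON, and it serves its longer queue. A scheduled source sends to the destination if it is ON. Otherwise it forwards a packet to a relay with the smallest $Q_{0i}$, provided that $Q_r>0$. Ties are broken by a fixed rule.

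The proviso $Q_r>0$ is absent from the queue recursions of [1]. We need it in Section V. The results of Section IV hold with or without it.

### C. Achievable Rate Region

Let $\Lambda$ be the set of $\boldsymbol\lambda\ge0$ satisfying
$$\lambda_{\mathcal H}<r_{\mathcal H}\qquad\text{if }\mathcal H=\mathcal N\text{ or }\emptyset\ne\mathcal H\subseteq\{1,\dots,N\},\tag{1}$$
$$2\lambda_{\mathcal H}+\lambda_{\mathcal N\setminus\mathcal H}<1+r_{\mathcal H}\qquad\text{if }0\in\mathcal H\ne\mathcal N.\tag{2}$$
For $N=1$ this is the region of [1, Lemma 1].

**Lemma 1.** *If one of these inequalities is strictly reversed, no policy is stable.*

*Proof.* For $\mathcal H$ as in (1), a transmission lowers $Z_{\mathcal H}$ by at most $1$, and only if a node of $\mathcal H$ is ON. For $\mathcal H$ as in (2), it lowers $2Z_{\mathcal H}+Z_{\mathcal N\setminus\mathcal H}$ by at most $2$ if a node of $\mathcal H$ is ON, and by at most $1$ otherwise. A reversed inequality therefore makes the corresponding expectation grow linearly. ∎

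A policy is *throughput optimal* if it is stable for every $\boldsymbol\lambda\in\Lambda$. Section V shows that such policies exist, so this is the usual notion.

## III. Distributed Algorithm

A *weight function* is a nondecreasing map $f:[0,\infty)\to[-\infty,\infty)$ that tends to infinity. We use a weight function $f$ for transmissions to the destination and a weight function $\tilde f$ for forwarding. Put
$$g=1+e^{f},\qquad \tilde g=1+e^{\tilde f}.$$

For each channel state vector $\boldsymbol\vartheta$ of positive probability, the network keeps a *register* $y^{\boldsymbol\vartheta}$. It records the schedule last used in that state, and is either idle or *owned* by a node. The nodes eligible in state $\boldsymbol\vartheta$ are the source and the ON relays.

**Algorithm 1: RQ-CSMA$(f,\tilde f)$.** In a slot with $\mathbf s(t)=\boldsymbol\vartheta$:

1. Contention selects at most one node. Each eligible node is selected with the same probability $\alpha^{\boldsymbol\vartheta}>0$.
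2. The selected node $i$ determines its *backlog* $q$ and a function $h$. A relay uses $(q,h)=(M_i,g)$. The source uses $(Q_0,g)$ if it is ON and $(Q_r,\tilde g)$ if it is OFF.
3. Let $U(t)$ be an independent uniform variable on $(0,1)$. If $y^{\boldsymbol\vartheta}$ is idle or owned by $i$, it becomes idle when $U(t)\le1/h(q)$, and owned by $i$ otherwise. Nothing else changes.
4. The owner of $y^{\boldsymbol\vartheta}$, if any, is scheduled.

The case $\tilde f=f$ is the algorithm of [1] with a common weight function. An owner that makes its register idle is said to *release* it. We write
$$\alpha=\min_{\boldsymbol\vartheta}\Pr(\mathbf s(t)=\boldsymbol\vartheta)\,\alpha^{\boldsymbol\vartheta}>0 .$$

*Example 1.* The following heuristic explains the difficulty and is not used in the proofs. Let $N=1$, $\rho_0=1/2$ and $\rho_1=1$. Near $\boldsymbol\lambda=(1/2,1/2)$, almost no slot can be spent on forwarding. The source must get nearly all slots in which it is ON, and the relay nearly all the others. With the registers in equilibrium and $\tilde f=f$, this requires
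$$g(Q_0)\gg g(M_1)\gg g(Q_r).$$
Since $Q_0\le Q_r+M_1$, the function $g$ must grow by a large factor when its argument doubles. If it does so at every scale, the relay keeps its registers until most of its backlog has drained. It is then as likely to release the wrong register as the right one.

## IV. Instability of RQ-CSMA

**Theorem 1.** *Suppose that $\rho_0<1$ and that the relays can be numbered so that*
$$\rho_N=1\qquad\text{or}\qquad r_{\{1,\dots,N-1\}}\ge\tfrac12 .\tag{3}$$
*For every $c_0\ge0$ there is $\boldsymbol\lambda^*\in\Lambda$ with the following property. Let $f,\tilde f$ be any weight functions with $\tilde f(x)\ge f(x)-c_0$ for large $x$, and let $\boldsymbol\lambda\ge\boldsymbol\lambda^*$. Then under RQ-CSMA$(f,\tilde f)$, $Z(t)\to\infty$ almost surely from every initial state.*

An irregular $f$ may behave well at some queue sizes. We bound the probability of crossing these scales upward, and show that the remaining scales are much harder to cross downward.

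In this section, constants may depend on $N$, the $\rho_i$, the contention probabilities, $A_{\max}$ and $c_0$. Other dependence is indicated. The meaning of "large $n$" may depend on all parameters, including $f$ and $\tilde f$.

### A. Two workloads

Let $\kappa=(1-\rho_0)(1-\rho_N)$. For $0<\epsilon\le\sigma\le\alpha/10$, to be chosen later, set
$$\lambda_0^*=\rho_0+\kappa/2-\sigma-\epsilon,\qquad \lambda_N^*=(1-\rho_0)\rho_N+\sigma,$$
and $\lambda^*_i=0$ for the other relays. Since $\alpha\le\rho_0\rho_N$, we have $\lambda_0^*>0$ and $\lambda_N^*<\rho_N$. Moreover,
$$\lambda_0^*+\lambda_N^*=1-\kappa/2-\epsilon,\qquad 2\lambda_0^*+\lambda_N^*=1+\rho_0-\sigma-2\epsilon .$$
Condition (3) gives $r_{\mathcal N}\ge1-\kappa/2$, so (1) holds. The first identity gives (2) when $N\in\mathcal H$, and the second gives it when $N\notin\mathcal H$. Hence $\boldsymbol\lambda^*\in\Lambda$.

Define
$$W=2Z_0+\sum_{0<i<N}Z_i+2Z_N,\qquad V=4Z_0+2\sum_{0<i<N}Z_i+3Z_N .$$
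A transmission lowers these workloads by the following amounts.

| Transmission | $W$ | $V$ |
|---|---|---|
| Source to destination | 2 | 4 |
| Relay $N$ to destination | 2 | 3 |
| To or from a relay $i<N$ | 1 | 2 |
| Source to relay $N$ | 0 | 1 |

The decreases are thus at most $(2,4)$ if $s_0=1$, at most $(2,3)$ if $s_0=0$ and $s_N=1$, and at most $(1,2)$ otherwise. At $\boldsymbol\lambda^*$, the means of these bounds exceed the mean arriving work by $2\epsilon$ and $\sigma+4\epsilon$, respectively.

For $j=0,1$, let $\mathcal S_j$ consist of the registers with $\vartheta_0=j$ and $\vartheta_N=1$. The *proper owner* is node $0$ on $\mathcal S_1$ and node $N$ on $\mathcal S_0$. Such a register is *misassigned* if it is not owned by its proper owner. Let $I_0(t)$ indicate that a register in $\mathcal S_0$ is misassigned at the start of slot $t$. Let $I(t)$ indicate the same for $\mathcal S_0\cup\mathcal S_1$.

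Given a misassigned register, with probability at least $\alpha$ its channel state occurs and a node other than its proper owner is selected. The proper owner then cannot transmit. Conditionally on the past, the one-slot increments therefore satisfy
$$\mathsf E_t\Delta W\ge\alpha I_0(t)-2\epsilon,\qquad \mathsf E_t\Delta V\ge\alpha I(t)-5\sigma .\tag{4}$$

In particular, $W(t)+2\epsilon t$ is a submartingale with bounded increments. If $W(0)\ge n-3$, $\epsilon\le1/(16R)$ and $n$ is large, Azuma's inequality gives
$$\Pr\Big(\min_{t\le Rn}W(t)\le n/2\Big)\le e^{-cn/R}.\tag{5}$$
Neither (4) nor (5) uses the distribution of $U(t)$.

### B. Leaving one scale

For an integer $n$, call $n/2<W<2n$ the *band*, and let $\tau$ be the time of exit from it. A slot with arrivals at both $0$ and $N$ raises $W$ by at least $2$. Hence $\mathsf E\tau<\infty$ and $\sup_tW(t)=\infty$ almost surely, again for any distribution of $U(t)$.

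Fix $D=2^{d-1}\ge16(N+4)$ with $d$ an integer, and put
$$n'=n/D,\qquad \theta=e^{c_0}/g(n'),\qquad u(x)=\max\{1,\,x/g(x)\}.$$
For large $n$ we have $\theta\le1/2$. When $U(t)>\theta$, a selected node with backlog at least $n'$ neither releases its register nor declines an idle one.

Let $M=\max(Q_r,M_1,\dots,M_N)$. Call a node attaining this maximum the *leader*, with node $0$ standing for $Q_r$. Since $Z_i\le2M$ for every $i$, including $i=0$, we have $W\le(2N+8)M$. Thus
$$M\ge4n'\quad\text{in the band}.\tag{6}$$

Let $\mathbf a$ be the register for the state in which all channels are ON. Let $\mathbf b$ be the register for the state in which only the source is OFF. Every node is eligible in both.

**Lemma 2.** *There are $C_1,C_2,\epsilon_1>0$, depending also on $\sigma$, such that the following holds for $\epsilon\le\epsilon_1$ and large $n$. From every state in the band,*
$$\Pr(\tau\le C_1n)\ge e^{-C_2u(n')}.$$
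*If in addition $W(0)\ge n-3$, then $\Pr(W(\tau)\ge2n)\ge e^{-C_2u(n')}$.*

*Proof.* Let $\Pr^*$ be the law under which the $U(t)$ are uniform on $(\theta,1)$. We first show that $\mathsf E^*\tau=O(n)$.

Call a state *full* if relay $N$ owns all registers of $\mathcal S_0$ and at least one of $\mathcal S_1$. Divide the time before $\tau$ into rounds of three phases:

1. Wait until the state is full.
2. Wait until relay $N$ releases a register.
3. Wait another $\lceil n'/B\rceil$ slots.

In phase 1, consider
$$Y=Z_N+(2/\alpha)W+\mathbb 1\{\text{full}\}.$$
If $I_0=1$, its drift is at least $-1+2-4\epsilon/\alpha$ by (4). If $I_0=0$, relay $N$ can transmit in a state of $\mathcal S_1$ only by making the state full. The drift is then at least
$$\lambda_N-(1-\rho_0)\rho_N-4\epsilon/\alpha\ge\sigma-4\epsilon/\alpha .$$
For $\epsilon\le\alpha\sigma/8$, both bounds are at least $\sigma/2$.

In phase 2 we have $I=1$, so $V$ has drift at least $\alpha/2$. Both $Y$ and $V$ are nonnegative and $O(n)$ up to time $\tau$. By optional stopping, each round has conditional expected length $O(n)$.

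Suppose that phase 2 ends with a release. Under $\Pr^*$ this requires $M_N<n'$, so by (6) the leader at that time is some $j\ne N$. Relay $N$ uses the same threshold in all its registers, so the released register is $\mathbf b$ with conditional probability at least $\alpha$. With probability at least $\alpha$, node $j$ takes $\mathbf b$ in the next slot. By (6) it then keeps $\mathbf b$, and $I_0=1$ throughout phase 3.

Let $J=\sum_{t<\tau}I_0(t)$. We have shown that each round, with conditional probability at least $\alpha^2$, either is the last or contributes at least $n'/B$ to $J$. The expected number of rounds is therefore at most $\alpha^{-2}(1+B\,\mathsf E^*J/n')$. On the other hand, (4) gives
$$\alpha\,\mathsf E^*J\le2n+2\epsilon\,\mathsf E^*\tau .$$
Together these yield $\mathsf E^*\tau\le C(n+\epsilon\,\mathsf E^*\tau)$. For $\epsilon\le1/(2C)$ we obtain $\mathsf E^*\tau\le2Cn$.

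Take an integer $C_1\ge8C$, so that $\Pr^*(\tau\le C_1n)\ge3/4$. If $W(0)\ge n-3$ and $\epsilon\le1/(16C_1)$, then (5) shows that the band is left upward by time $C_1n$ with $\Pr^*$-probability at least $1/2$.

Finally, every event $F$ determined by the first $C_1n$ slots satisfies
$$\Pr(F)\ge(1-\theta)^{C_1n}\,{\Pr}^*(F)\ge e^{-2C_1\theta n}\,{\Pr}^*(F).$$
Since $\theta n\le e^{c_0}Du(n')$ and $u\ge1$, both claims follow. ∎

The next lemma gives a much stronger bound at scales where $g$ varies by a bounded factor.

**Lemma 3.** *For every $\nu\ge1$ there is $c(\nu)>0$ with the following property. Let $\sigma\le c(\nu)$, let $n$ be large, and let the integer $\ell$ satisfy*
$$g(2n)\le\nu\ell,\qquad\theta\ell\le\nu,\qquad B\ell\le n'.$$
*Then, from every state in the band and for all $R\ge1/c(\nu)$,*
$$\Pr(\tau>Rn)\le e^{-c(\nu)Rn/\ell}.$$

*Proof.* Let $j$ be the initial leader. Consider register $\mathbf a$ if $j=N$, and register $\mathbf b$ otherwise. In either case $j$ is not the proper owner.

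During the next $2\ell$ slots, the backlog of $j$ stays above $n'$. The backlog of the proper owner stays below $W(0)/2+2n'\le2n$. While it owns the register, it therefore releases it with probability at least $\alpha/(\nu\ell)$ per slot. So the register is misassigned at some time in $[0,\ell]$ with probability at least $1-e^{-\alpha/\nu}$.

From the first such time, require that $U(t)>\theta$ until time $2\ell$. Require also that the first node selected for this register while it is idle, if there is one, is $j$. These requirements have joint conditional probability at least $e^{-4\nu}/(N+1)$, and they keep the register misassigned until time $2\ell$. By (4),
$$\mathsf E[V(2\ell)-V(0)]\ge(c_1-10\sigma)\ell,\qquad c_1=\frac{\alpha(1-e^{-\alpha/\nu})e^{-4\nu}}{N+1}.$$
This is at least $c_1\ell/2$ if $\sigma\le c_1/20$.

Now take $k=\lfloor Rn/(2\ell)\rfloor$ consecutive blocks of $2\ell$ slots. Let $\xi_i$ be the increment of $V$ over block $i$ if that block starts before $\tau$, and let $\xi_i=c_1\ell/2$ otherwise. Each $\xi_i$ has absolute value $O(\ell)$ and conditional mean at least $c_1\ell/2$.

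If $\tau>Rn$, then $\sum_i\xi_i<4n$, because $V\le2W$. For $R\ge64/c_1$ we have $4n\le kc_1\ell/4$. Azuma's inequality bounds the probability of this event by $e^{-c'k}$, where $c'>0$ depends on $\nu$. ∎

### C. Proving instability

*Proof of Theorem 1.* Put $\nu=8De^{c_0}$ and fix $\sigma=\min\{\alpha/10,c(\nu)\}$. This fixes the constants of Lemma 2.

For $n=2^k$, write $v_k=u(n')$. Then
$$u(2n)=v_{k+d}\le2^dv_k,\qquad 1\le v_k=o(2^k).$$
Call $k$ *regular* if $v_{k+d}\ge v_k/2$. We claim that there are constants $c_2,R_0>0$ such that, for $\epsilon\le\epsilon_1$ and large regular $k$,
$$\Pr(\tau>Rn)\le e^{-c_2Rv_k}\qquad(R\ge R_0).\tag{7}$$

If $v_k\le8BD$, this follows by iterating the first bound of Lemma 2. If $v_k>8BD$, then $v_{k+d}>1$, and
$$g(2n)=2n/v_{k+d}\le4n/v_k=4Dg(n').$$
Lemma 3 then applies with $\ell=\lceil g(2n)\rceil\le8n/v_k$, and gives (7).

Fix $R\ge R_0$ with $c_2R/2\ge2^{d+1}(C_2+1)$, and set $\epsilon=\min\{\sigma,\epsilon_1,1/(16R)\}$. The vector $\boldsymbol\lambda^*$ is now fixed, independently of $f$ and $\tilde f$.

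Observe the process at successive exit times. At *level* $k$ we use the band with $n=2^k$. We move to level $k+1$ or $k-1$ according to the side on which it is left. Each visit starts with $n-3\le W<2n$.

At a large regular level, (5), (7) and $v_k=o(2^k)$ bound the probability of moving down by
$$e^{-c_2Rv_k}+e^{-cn/R}\le e^{-c_2Rv_k/2}.$$
Combining this with Lemma 2, there is $k_0$ such that, at each level $k\ge k_0$, the ratio of the downward to the upward probability is at most
$$o_k=\exp\big(C_2v_k-\tfrac12c_2Rv_k\,\mathbb 1\{k\text{ regular}\}\big).$$

The regular levels carry a fixed share of $\sum v_k$. Indeed, with all sums over $k_0\le k\le m$, and with $O(1)$ denoting terms independent of $m$,
$$\sum v_k\le O(1)+\sum v_{k+d}\le O(1)+\frac12\sum v_k+2^d\sum_{k\text{ regular}}v_k .$$
By the choice of $R$, it follows that
$$\Pi_m:=\prod_{k=k_0}^mo_k\le\exp\Big(O(1)-\sum v_k\Big)=O(e^{-m}).$$

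Hence $\psi(k)=\sum_{m\ge k}\Pi_m$ is finite and tends to zero. Since $\Pi_k=o_k\Pi_{k-1}$, the value of $\psi$ at the current level is a supermartingale while the level exceeds $k_0$. For fixed $k_1\ge k_0$, the probability of ever descending from level $k$ to level $k_1$ is therefore at most $\psi(k)/\psi(k_1)$, which tends to zero as $k\to\infty$. Arbitrarily high levels are reached almost surely, so $W(t)\to\infty$ almost surely. ∎

For one relay, condition (3) requires $\rho_1=1$. It can be relaxed for the weights in common use. Call $f$ *moderate* if, as $x\to\infty$,
$$f(x)\le\log x+O(1)\qquad\text{and}\qquad f(2x)-f(x)=O(1).$$
Examples are $\log\log(x+e)$ and $\log(\beta x)$ with $\beta>0$.

**Proposition 1.** *Let $N=1$, $\rho_0<1$ and $\rho_1>1/2$. If $f$ is moderate and $\tilde f\ge f-c_0$ for large arguments, then RQ-CSMA$(f,\tilde f)$ is not throughput optimal.*

*Proof.* Take $\lambda_0=\rho_0+\kappa$ and $\lambda_1=(1-\rho_0)(2\rho_1-1)-\epsilon$. For small $\epsilon>0$, this vector is positive and lies in $\Lambda$.

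Redefine $W=V=3Z_0+2Z_1$. The three kinds of transmission lower this workload by $3$, $2$ and $1$, and the argument for (4) gives drift at least $\alpha I-2\epsilon$. The bounds (5) and (6) and the proof of Lemma 3 remain valid, with $\sigma=\epsilon$.

Since $f$ is moderate, there are $\delta>0$ and $\nu$ such that $\ell=\lceil\delta g(2n)\rceil$ meets the conditions of Lemma 3 for all large $n$. Choose $R$ so that $\Pr(\tau>Rn)\le1/8$, and then choose $\epsilon$ small enough for Lemma 3 and (5). Every large level is left downward with probability at most $1/4$. The last paragraph of the preceding proof applies with $o_k=1/3$. ∎

## V. Throughput Optimality with a Smaller Forwarding Weight

### A. Modifying the weight of the source

For positive integers $K$ and $m$, let $\Phi_K(m)$ be the least integer $m'$ with
$$m'\ge K(m+g(m))\qquad\text{and}\qquad g(m'/4)\ge Kg(m).\tag{8}$$
This quantity is nondecreasing in $K$ and $m$. Write $\Phi_K^j$ for the $j$-fold iterate. We call $\tilde f$ *subordinate* to $f$ if, for all $K$ and $j$,
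$$\tilde f\big(\Phi_K^j(m)\big)\le f(m)\qquad\text{for all large }m.\tag{9}$$

**Lemma 4.** *Every weight function $f$ has a subordinate weight function. If $f$ is moderate, every weight function $\tilde f$ with $f(x)-\tilde f(x)\to\infty$ is subordinate to $f$.*

*Proof.* For the first claim, take
$$\tilde f(x)=f\big(\min\{m\ge1:\Phi_m^m(m)\ge x\}\big).$$
Then (9) holds for $m\ge\max(K,j)$.

If $f$ is moderate, then $g(x)=O(x)$ and $g(2x)=O(g(x))$. Fix $K$ and let $m'=\Phi_K(m)$. By minimality, either $m'=O(m)$ or $g((m'-1)/4)<Kg(m)$. In both cases $g(m')=O(g(m))$. Iterating gives $g(\Phi_K^j(m))=O(g(m))$, and (9) follows from $\tilde g=o(g)$. ∎

### B. Proving throughput optimality

The following lemma says that the total queue length decreases when there is a wide gap between the long queues and the short ones. Fix $\boldsymbol\lambda\in\Lambda$, and let $\eta\in(0,1]$ be the smallest slack in (1) and (2).

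**Lemma 5.** *There is a constant $C$, depending only on $N$, $B$, $\alpha$ and $g(0)$, with the following property. Let $K\ge8B$ and $K\le\tilde g(m)\le g(m)$. Put $m'=\Phi_K(m)$ and $\ell=\lfloor m'/(2B)\rfloor$. Suppose that*

- *$\max_iZ_i(0)\ge m'$, and*
- *either $Q_0(0)<m'$ or $\tilde g(2Q_0(0))\le g(m)$.*

*Let $\Gamma$ count the slots $t<\ell$ at which some $Z_i(t)$ lies in $(m,2m']$. Then*
$$\mathsf E[Z(\ell)-Z(0)]\le-\eta\ell/2+C\,(\ell/K+\mathsf E\Gamma).$$

*Proof.* See the Appendix. ∎

**Theorem 2.** *If $\tilde f$ is subordinate to $f$, then RQ-CSMA$(f,\tilde f)$ is throughput optimal for every $N$ and all $\rho_0,\dots,\rho_N\in(0,1]$.*

*Proof.* Fix an integer $K$ with
$$K\ge8(N+1)^2B^2/\eta\qquad\text{and}\qquad C(4N+5)/K\le\eta/8 .$$
We show that from every state outside a finite set there is a stopping time $\tau$ such that
$$1\le\tau\le2Z(0)/K,\qquad\mathsf E[Z(\tau)-Z(0)]\le-\tfrac\eta4\,\mathsf E\tau .\tag{10}$$

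*Finding a gap.* By (9), $K\le\tilde g(m)\le g(m)$ for all large $m$. Given a large $m_0$, put $m_k=\Phi_K^k(m_0)$ and $T=m_K$. The intervals $(m_k,2m_{k+1}]$, $0\le k<K$, cover each point at most twice.

Hence, for each initial state, there is a $k$ for which the expected number of slots in $[0,2T)$ with some $Z_i\in(m_k,2m_{k+1}]$ is at most $4(N+1)T/K$. Fix this $k$. A *window* is a run of $\ell$ slots as in Lemma 5, with $m=m_k$. Note that $\ell\le T$.

*Long source queue.* Suppose that $Q_0(0)=q\ge q_*$, where $q_*$ is a large integer. Take the largest $m_0$ with $\Phi_K^{K+1}(m_0)\le q$. Then $T\le q/K$. Maximality gives $q<\Phi_K^{K+2}(m_0)$, so $4q\le\Phi_K^{K+3}(m_0)$. By (9), $\tilde g(4q)\le g(m_0)$ if $q_*$ is large enough.

For $2T$ slots, $Q_0$ stays in $[q/2,2q]$. Thus Lemma 5 applies to every window in this period. Run consecutive windows until their total length $\tau$ is at least $T$. Then $\tau\le2T\le2q/K$, and
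$$\mathsf E[Z(\tau)-Z(0)]\le-\frac{\eta\tau}2+\frac{C\tau}K+\frac{4C(N+1)T}K\le-\frac{3\eta}8\,\tau .\tag{11}$$

*Short source queue.* Suppose that $Q_0(0)<q_*$. Take $m_0=q_*$, so that $T$ is a constant. If $Z(0)$ is large, then $\max_iZ_i\ge T$ throughout $[0,T]$.

Run consecutive pieces as follows. If the current $Q_0$ is at least $q_*$, the next piece is the whole block that gives (11) from the current state. Otherwise it is one window, to which Lemma 5 applies. Stop at the first endpoint $\tau\ge T$.

The single windows are disjoint and lie in $[0,2T)$. Summing conditional expectations over the pieces gives
$$\mathsf E[Z(\tau)-Z(0)]\le-\frac{3\eta}8\mathsf E\tau+\frac{C\,\mathsf E\tau}K+\frac{4C(N+1)T}K\le-\frac\eta4\,\mathsf E\tau .$$
Also $\tau\le2T+2(q_*+BT)/K$, which is a constant. This proves (10) for large $Z(0)$.

*Stability.* We have $|Z(t)-Z(0)|\le(N+1)Bt$, so $Z(t)\le2Z(0)$ for $t\le\tau$. Expanding the square and using (10),
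$$\mathsf E[Z(\tau)^2-Z(0)^2]\le\Big(-\frac\eta2+\frac{2(N+1)^2B^2}K\Big)Z(0)\,\mathsf E\tau\le-\frac\eta8\,\mathsf E\sum_{t<\tau}Z(t).$$
On the finite exceptional set, take $\tau=1$. The final bound then holds with an additive constant $C'$. Any $n$ consecutive such intervals cover at least $n$ slots, so summing over them gives
$$\frac\eta8\sum_{t<n}\mathsf EZ(t)\le Z(0)^2+C'n .$$
Hence the network is stable. ∎

For moderate weights, the positive and negative results meet.

**Corollary 1.** *Consider a network covered by Theorem 1 or Proposition 1. Let $f$ be moderate, and let $\tilde f$ be a weight function such that $f-\tilde f$ is eventually monotone. Then RQ-CSMA$(f,\tilde f)$ is throughput optimal if and only if $f(x)-\tilde f(x)\to\infty$. In particular, for $\gamma>0$, RQ-CSMA$(f,\gamma f)$ is throughput optimal if and only if $\gamma<1$.*

*Proof.* If $f-\tilde f\to\infty$, apply Lemma 4 and Theorem 2. Otherwise $f-\tilde f$ is eventually bounded above, and Theorem 1 or Proposition 1 applies. ∎

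## VI. Conclusion

When the source is sometimes OFF and condition (3) holds, no common weight function makes RQ-CSMA throughput optimal. The algorithm is repaired on every network of our model by forwarding only at positive differential backlog and with a subordinate weight. For the function $\log(0.1x)$ used in [1], it is enough to halve the forwarding weight. The contention scheme and the information available to the nodes are unchanged.

Three questions remain open. The constants in Theorem 1 are small, so the proof gives no useful estimate of the throughput lost. We have not determined all channel probabilities for which a common weight fails. Finally, we do not know whether the original algorithm can be made throughput optimal by giving the source and the relays different functions.

## Appendix: Proof of Lemma 5

Call node $i$ *heavy* if $Z_i(0)\ge m'$, and *light* otherwise. Let $\mathcal H\ne\emptyset$ and $\mathcal L$ be the two sets. Up to time $\ell$, heavy nodes have $Z_i\ge m'/2$ and light nodes have $Z_i<2m'$.

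Call a slot *clean* if it is not counted by $\Gamma$. In a clean slot, every light node has $Z_i\le m$. Put $\mathcal E=\ell/K+\mathsf E\Gamma$. Since $m'\le4B\ell$, (8) gives $m+g(m)=O(\ell/K)$.

*Step 1: the light queues change little.* If a clean slot exists, every time in $[0,\ell]$ is within $\Gamma+1$ of one. Then $Z_i\le m+B(\Gamma+1)$ throughout, for light $i$. Otherwise $\Gamma=\ell$, and $Z_i<2m'\le8B\Gamma$. Hence
$$\mathsf E|Z_{\mathcal L}(\ell)-Z_{\mathcal L}(0)|=O(\mathcal E).\tag{12}$$

*Step 2: few packets are forwarded to heavy relays if $\mathcal L\ne\emptyset$.* A relay $j$ that receives a packet in a clean slot has $Q_{0j}\le m$. This is because $Q_{0j}$ is minimal among the relays and is smaller than $Q_0$.

A heavy relay serves $Q_{0j}$ only when $Q_{0j}\ge m'/4\ge m+2$. Thus $\min(Q_{0j},m+1)$ never decreases, and it increases with each packet received in a clean slot. At most $N(m+1)+\Gamma$ packets are therefore forwarded to heavy relays.

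*Step 3: a counting bound.* Fix a register and a set $\mathcal G$ of nodes. Let $X$ count its releases by nodes of $\mathcal G$ before time $\ell$. Consider a family $\mathcal F$ of slots $t<\ell$, with membership determined at the start of each slot. Suppose that from each such slot, a node of $\mathcal G$ newly acquires the register in that slot or the next with conditional probability at least $p$.

There are at most $X+1$ such acquisitions in slots $0,\dots,\ell$, and each is counted at most twice. Hence
$$\mathsf E|\mathcal F|\le2(1+\mathsf EX)/p.\tag{13}$$

*Step 4: states in which a heavy node is ON.* Fix such a state, and let $\mathcal G$ be its set of heavy ON nodes. Their backlogs are at least $m'/4$, so $\mathsf EX\le\ell/(Kg(m))$.

Let $\mathcal F$ consist of the clean slots at whose start no node of $\mathcal G$ owns the register. In such a slot the register is idle, owned by a light node, or owned by a heavy source that is OFF. In the last case $Q_r\le2Q_0(0)$. By the hypotheses of the lemma, any such owner releases the register with probability at least $\alpha/g(m)$.

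An idle register is acquired by a node of $\mathcal G$ with probability at least $\alpha/2$. So (13) holds with $p=\alpha^2/(2g(m))$, and $\mathsf E|\mathcal F|=O(\ell/K)$.

Summing over registers, a heavy node delivers a packet whenever some heavy node is ON, apart from an expected $O(\mathcal E)$ slots.

*Step 5: the remaining states, when $0\in\mathcal H$ and $\mathcal L\ne\emptyset$.* Fix a state in which all heavy nodes are OFF, and let $\mathcal G=\{0\}$. In a clean slot and the next one, $Q_r\ge m'/2-m-1\ge m$. Since $\tilde g(m)\ge K$, we get $\mathsf EX\le\mathcal E$.

Let $\mathcal F$ consist of the clean slots at whose start the register is idle or owned by an empty relay. Then (13) holds with $p=\alpha^2/(2g(0))$, so $\mathsf E|\mathcal F|=O(\mathcal E)$. Every release is followed by a slot that starts with an idle register. There are consequently at most $|\mathcal F|+\Gamma+1$ releases by all nodes together.

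Combine this with Step 2. Apart from an expected $O(\mathcal E)$ slots, whenever all heavy nodes are OFF, a light relay either receives a source packet or delivers a packet.

*Step 6: the drift.* Let $\Delta$ denote the change over the $\ell$ slots. If $0\in\mathcal L$ or $\mathcal L=\emptyset$, then Steps 2 and 4 and inequality (1) give
$$\mathsf E\Delta Z_{\mathcal H}\le(\lambda_{\mathcal H}-r_{\mathcal H})\ell+O(\mathcal E)\le-\eta\ell+O(\mathcal E).$$
Otherwise, no transmission increases $2Z_{\mathcal H}+Z_{\mathcal L}$. Steps 4 and 5 and inequality (2) then give
$$\mathsf E\Delta(2Z_{\mathcal H}+Z_{\mathcal L})\le(2\lambda_{\mathcal H}+\lambda_{\mathcal L}-1-r_{\mathcal H})\ell+O(\mathcal E)\le-\eta\ell+O(\mathcal E).$$
In both cases, (12) yields $\mathsf E\Delta Z\le-\eta\ell/2+O(\mathcal E)$. ∎
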